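# Lower Bounds for Graph Partitioning with Matrix-Vector Products: Locality and the Perturbed Ring of Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for spectral partitioning see a graph only through matrix-vector products. Fairbanks, Sanders and Bader showed that on a ring of $q$ cliques of size $b$, $O(\log_b q)$ products give a cut within a factor $q$ of optimal. We determine how far this trade-off can be improved by any algorithm that tolerates light extra edges, even with adaptive products and exact real arithmetic. Suppose that $b\ge\log q$ and that each vertex carries extra weight at most $b^{-a}$, for a fixed $a>0$. For $2\le k\le c_a\log_b q$, the best balanced cut that $k$ products can guarantee severs $\Theta(q/k)$ edges of the ring of cliques. Finding a balanced cut with two edges, or recovering all of the cliques, takes $\Theta_a(1+\log_b q)$ products. The lower bounds follow from two general reductions, from exact products to products with small integers, and from those to local rules. The same reductions show that on general weighted graphs, finding a cut as good as Cheeger's inequality promises requires $\Omega(\log n/\log\log n)$ products.

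## 1 Introduction

Spectral partitioning is usually carried out with an iterative eigensolver, whose cost is measured in matrix-vector products. Fairbanks, Sanders and Bader [1] showed that the solver can sometimes stop long before it converges. An early iterate is a *blend*, or linear combination, of the leading eigenvectors, and a blend may already have a good sweep cut. This paper studies how good a cut can be after a given number of products, however the products are chosen and used.

Section 2 develops lower bound tools for general graphs. Section 3 applies them to the model problem of [1] and gives matching algorithms.

We first fix notation. A weighted graph on $n$ vertices is a symmetric nonnegative matrix $A$ with zero diagonal. Its degrees form the diagonal matrix $D$, and $\hat A=D^{-1/2}AD^{-1/2}$ and $\hat L=I-\hat A$. For a vertex set $S$, let $\operatorname{Vol}(S)$ be the sum of its degrees. The conductance of $S$ is
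$$\phi(S)=\frac{\sum_{i\in S,\,j\notin S}A_{ij}}{\min(\operatorname{Vol}(S),\operatorname{Vol}(\bar S))},$$
with $\phi(S)=\infty$ if one side is empty. We write $\phi_*=\min_S\phi(S)$, and we call $S$ *balanced* if $n/3\le|S|\le 2n/3$. The sweep cuts of a vector $x$ are the sets $\{i: x_i>t\}$. Logarithms are natural unless a base is shown.

A *$k$-product algorithm* chooses $x_1,\dots,x_k\in\mathbb R^n$ and receives the exact products $Ax_t$. Each $x_t$, and the output, may be any measurable function of the earlier answers and a random seed. There is no limit on computation or precision. One product gives the degrees, after which a product with $\hat A$, $\hat L$ or $D-A$ costs one product with $A$. The model therefore contains the power method, Lanczos and Arnoldi, followed by any rounding scheme.

The usual benchmark for such methods is the following.

**Theorem 1** (Cheeger's inequality, see [3]). *Let $\lambda_2$ be the second smallest eigenvalue of $\hat L$, with eigenvector $v\perp D^{1/2}\mathbf 1$. Then $\lambda_2\le2\phi_*$, and $D^{-1/2}v$ has a sweep cut $S$ with $\phi(S)\le\sqrt{2\lambda_2}$.*

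### 1.1 A Model Problem

The ring of cliques $\mathcal R_{b,q}$ consists of $q$ cliques of size $b$ joined in a cycle. Its best cut severs two edges. The analysis in [1] shows that every blend of the leading eigenvectors has a sweep cut within a factor $q$ of optimal. It also shows that $O(\log_b q)$ power iterations give a sweep cut that keeps the internal vertices of each clique together. We ask what it costs to reduce the factor $q$, and what can be done with fewer than $\log_b q$ products.

For the exact ring these questions are degenerate. One product with $x_j=2^j$ reveals every unweighted graph, since the binary digits of $(Ax)_i$ list the neighbors of $i$. Eigensolvers do not depend on the weights being exactly 0 or 1, and we ask the same of their competitors.

Let $B$ be the adjacency matrix of a simple graph. An *$\epsilon$-perturbation* of $B$ is a matrix $A=B+N$, where $N$ is symmetric and nonnegative, has zero diagonal, and has row sums at most $\epsilon$. Our model problem is an $\epsilon$-perturbation of $\mathcal R_{b,q}$ whose vertices are listed in an unknown order.

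### 1.2 Contributions

Fix $a>0$, and let $b\ge\max(3,\log q)$ and $\epsilon=b^{-a}$. Section 3 proves the following for the model problem.

| Number of products $k$ | Edges of $\mathcal R_{b,q}$ in the best balanced cut that can be guaranteed | Can all cliques be recovered? |
|---|---|---|
| $2\le k\le c_a\log_b q$ | between $q/(20k)$ and $8q/k$ | no |
| $k\ge 3+(3/a)\log_b q$ | $2$ | yes |

Two products already give a balanced cut that splits no clique. Further products improve the factor $q$ only to order $q/k$, until $k$ reaches order $\log_b q$ and the whole ring can be read. The lower bounds hold for all $b\ge3$ and $0<\epsilon<1$, with $\log_b q$ replaced by $\log q/\log(b\epsilon^{-1}\log q)$.

The main tool is Theorem 3, which applies to every graph of maximum degree at most $R$, where $R\ge\log n$. Relabel the graph at random and add a suitable $(1/R)$-perturbation. For $k\le c\log n/\log R$, any outcome that has probability at most $e^{-3n/R}$ under every $k$-round local rule is then unlikely for every $k$-product algorithm.

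Theorem 4 applies this tool to general weighted graphs, with no balance requirement. Meeting the guarantee of Theorem 1 requires $\Omega(\log n/\log\log n)$ products. Approximating the minimum conductance cut within a factor $\alpha\ge\log n$ requires $\Omega(\log n/\log\alpha)$ products.

### 1.3 Related Work

Fairbanks, Zakrzewska and Bader [2] continued [1] with a stopping criterion for eigensolvers used in partitioning. Boutsidis, Gittens and Kambadur [4] and Macgregor [5] bound the number of power iterations needed for multiway clustering. Kwok et al. [6] sharpen Theorem 1 using higher eigenvalues. These works analyze particular spectral methods.

The closest lower bound for arbitrary algorithms is due to Simchowitz, El Alaoui and Recht [7]. They show that approximating a leading eigenvector of a large symmetric matrix takes $\Omega(\log n/\sqrt{\mathrm{gap}})$ products. Chewi et al. [8] reduce adaptive algorithms to block Krylov methods, and Dereziński, Epperly and Meyer [9] extend that approach to linear systems. These arguments use rotationally invariant distributions, and rotations do not preserve nonnegativity. Adding a constant to the entries of the matrices in [7] does give a graph, but all of its cuts have conductance of order one. Theorem 3 can be seen as an analogue of the reduction in [8], with permutations in place of rotations and local rules in place of Krylov methods.

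Sun et al. [10] introduced graph problems in the matrix-vector model. Auza and Lee [11] find a spanning forest with $O(\log^4n)$ products. They also note that real queries defeat any finite family of hard instances. Sparse matrix approximation is studied in [12, 13], where the sparsity pattern is given. Here the pattern is the unknown.

Several ingredients of our proofs come from elsewhere. Price and Woodruff [14] use Gaussian noise to limit the information in adaptive measurements. A single heavy coordinate can be located with $O(\log\log n)$ such measurements [15], so our argument must use the fact that all rows share the same query. Lemma 2 uses outlier removal in the style of Dunagan and Vempala [16], and Lemma 1 is the construction of Alon and Roichman [17]. Local rules are factors of i.i.d. [18], and Lemma 3 uses the method of types [19].

## 2 Products with a Perturbed Graph

We remove the power of a general algorithm in two steps. Section 2.1 shows that light random edges make high precision nearly useless. Section 2.2 shows that random vertex labels make global coordination nearly useless. Section 2.3 derives the lower bound for general graphs.

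We use McDiarmid's inequality [20] throughout. If $f$ is a function of $m$ independent variables, and changing one variable changes $f$ by at most $\Delta$, then
$$\Pr[\,|f-\mathbb Ef|\ge u\,]\le2\exp\left(-\frac{2u^2}{m\Delta^2}\right).\tag{1}$$

### 2.1 Reducing Exact Products to Integer Products

In Sections 2.1 and 2.2, $C$ is a sufficiently large absolute constant and
$$n\ge C,\qquad \log n\le R\le n^{1/C}.\tag{2}$$
Thus $R$ exceeds any constant we need, and $n$ exceeds any fixed power of $R$ we need. The exponents below are not optimized.

**Lemma 1.** *There is a symmetric stochastic $n\times n$ matrix $H$ with zero diagonal, at most $R^{24}$ nonzero entries in each row, and $\|H-\frac1n\mathbf 1\mathbf 1^T\|\le R^{-11}$.*

*Proof.* Let $\Pi$ be the cyclic shift and $m=\lfloor R^{24}/2\rfloor$. Draw $a_1,\dots,a_m$ independently and uniformly from $\{1,\dots,n-1\}$, and set $H=\frac1{2m}\sum_l(\Pi^{a_l}+\Pi^{-a_l})$. The eigenvalues of $H$ on $\mathbf 1^\perp$ are $\frac1m\sum_l\cos(2\pi ja_l/n)$ for $1\le j<n$, and each has mean $-1/(n-1)$. By (1), the probability that one of them is at least $R^{-11}/2$ from its mean is at most $2n\exp(-mR^{-22}/8)<1$. ∎

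We now define the perturbation. Put
$$s=R^{-15},\qquad v_{ij}=H_{ij}+n^{-2}\quad(i\ne j),\qquad v_{ii}=0.$$
Let $G$ be symmetric with zero diagonal and independent entries $G_{ij}\sim\mathcal N(0,s^2v_{ij})$ for $i<j$. Let $N^0_{ij}=Rs\sqrt{v_{ij}}$. Define
$$N=\begin{cases}N^0+G&\text{if }|G_{ij}|\le N^0_{ij}\text{ for all }i,j,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$
The second case has probability at most $n^2e^{-R^2/2}\le1/(2n)$. By Cauchy–Schwarz, $\sum_j\sqrt{v_{ij}}\le R^{12}+1$. So $N$ is always nonnegative, with row sums at most $2Rs(R^{12}+1)\le1/R$. Its law depends only on $n$ and $R$.

The entries of a query may have very different magnitudes. The next lemma shows that, after a few vertices are set aside, any collection of queries can be rescaled so that its entries are moderate and the noise is substantial in almost every direction.

**Lemma 2.** *Let $X\in\mathbb R^{n\times k}$ have orthonormal columns, with $k\le R$. There are a vertex set $W$ that omits at most $2nR^{-6}$ vertices, and an invertible upper triangular integer matrix $T$ with entries in $[-2n,2n]$, such that $Z=XT$ has the following properties.*

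*(i) The rows $z_i$ of $Z$ satisfy $\|z_i\|^2\le2R^8$ for $i\in W$.*

*(ii) The covariance matrix of $GZ$, viewed as a vector in $\mathbb R^{nk}$, has at most $3nR^{-5}$ eigenvalues below $s^2/4$.*

*Proof.* Write the rows of $X$ as column vectors $u_i\in\mathbb R^k$, and let
$$Q_W=n^{-1}I+\sum_{i\in W}u_iu_i^T.$$
Start with all vertices in $W$. While some $i\in W$ has $u_i^TQ_W^{-1}u_i>R^8/n$, delete it. A deletion multiplies $\det Q_W$ by $1-u_i^TQ_W^{-1}u_i\le e^{-R^8/n}$. The determinant starts at $(1+1/n)^k$ and is never below $n^{-k}$. So there are at most $nR^{-8}k\log(n+1)\le2nR^{-6}$ deletions.

For the final $W$, Cholesky factorization gives an upper triangular $T_0$ with $T_0^TQ_WT_0=nI$. Since $n^{-1}I\preceq Q_W\preceq2I$, we have $\|T_0\|\le n$. Round the entries of $T_0$ to the nearest integers to get $T$. The singular values of $Q_W^{1/2}T$ are then within $k$ of $\sqrt n$. Hence $T$ is invertible, and
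$$\Gamma:=\frac1nT^TQ_WT=\frac1n\sum_{j\in W}z_jz_j^T+\frac1{n^2}\sum_{j=1}^nz_jz_j^T$$
satisfies $\frac12I\preceq\Gamma\preceq2I$. The second expression uses $z_j=T^Tu_j$ and $X^TX=I$. For $i\in W$,
$$\|z_i\|^2\le\|Q_W^{1/2}T\|^2\,u_i^TQ_W^{-1}u_i\le2R^8,$$
which proves (i).

Row $i$ of $GZ$ is $\sum_jG_{ij}z_j$. The covariance of $GZ/s$ therefore has diagonal blocks $\sum_jv_{ij}z_jz_j^T$ and off-diagonal blocks $v_{ij}z_jz_i^T$. Keep only the blocks indexed by $W\times W$. From each diagonal block, subtract the positive semidefinite terms $H_{ij}z_jz_j^T$ with $j\notin W$. Call the result $\Sigma$. Then
$$\Sigma_{ii}-\Gamma=\sum_{j\in W}\Big(H_{ij}-\frac1n\Big)z_jz_j^T-\frac1{n^2}z_iz_i^T.$$
Applying Lemma 1 to each of the $k^2$ entries of the first sum gives
$$\sum_{i\in W}\|\Sigma_{ii}-\Gamma\|_F^2\le2(R^{-22}+n^{-4})\sum_{j\in W}\|z_j\|^4=O(nR^{-6}).$$
Lemma 1 also gives $\sum_jH_{ij}^2\le R^{-22}+1/n$, so $\sum_jv_{ij}^2=O(R^{-22})$. By (i), the off-diagonal blocks of $\Sigma$ have total squared Frobenius norm $O(nR^{-6})$.

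Thus $\|\Sigma-I\otimes\Gamma\|_F^2=O(nR^{-6})$, and only $O(nR^{-6})$ eigenvalues of $\Sigma-I\otimes\Gamma$ lie below $-1/4$. The quadratic form of $\Sigma$ is therefore at least $1/4$ on the unit vectors of a subspace of codimension $O(nR^{-6})$. Restricting to $W$ removed at most $2nkR^{-6}\le2nR^{-5}$ further dimensions. The min-max principle gives (ii). ∎

**Theorem 2** (Integer products). *Assume (2) and let $1\le k\le R$. For every $k$-product algorithm $\mathcal A$ there is a $k$-product algorithm $\mathcal A'$, whose query vectors have integer entries in $[-R^{25},R^{25}]$, such that*
$$\Pr[\mathcal A(B+N)\in\mathcal O]\le e^{n/R}\Pr[\mathcal A'(B)\in\mathcal O]+\frac1n$$
*for every simple graph $B$ on $n$ vertices of maximum degree at most $R$ and every event $\mathcal O$.*

*Proof.* The algorithm $\mathcal A'$ will guess a short hint and use it to invent answers for $\mathcal A$. We then compare the densities of the true and invented transcripts.

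The inequality is preserved by averaging, so we may assume $\mathcal A$ is deterministic. By Gram–Schmidt we may assume its queries are orthonormal. We extend $\mathcal A$ to matrices with negative entries and replace $N$ by $N^0+G$, which changes the left side by at most $1/(2n)$.

*The true transcript.* Let $\mathcal E$ be the space of symmetric matrices with zero diagonal, with inner product
$$\langle E,E'\rangle=\sum_{i<j}\frac{E_{ij}E'_{ij}}{s^2v_{ij}}.$$
Norms of elements of $\mathcal E$ refer to this inner product. Then $G$ is a standard Gaussian vector in $\mathcal E$, and $\|B\|^2\le n^3R^{31}\le n^4$.

Let $\mathcal V_t$ be the orthogonal complement of $\{E:Ex_1=\dots=Ex_t=0\}$, with $\mathcal V_0=0$. Let $\mathcal D_t=\mathcal V_t\cap\mathcal V_{t-1}^\perp$, which has dimension at most $n$, and let $P_t$ be the projection onto $\mathcal D_t$. The first $t$ products with $N^0+E$ determine $P_1E,\dots,P_tE$, and conversely. We may therefore regard the $t$-th answer as a vector $w_t\in\mathcal D_t$, where $\mathcal D_t$ is determined by the earlier answers.

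By induction on $t$, conditionally on $w_1,\dots,w_{t-1}$, the component of $G$ orthogonal to $\mathcal V_{t-1}$ is standard Gaussian. So $w_t$ is conditionally Gaussian on $\mathcal D_t$, with mean $\mu_t=P_tB$ and identity covariance. With respect to successive Lebesgue measures on the spaces $\mathcal D_t$, the transcript $w=(w_1,\dots,w_k)$ has density
$$f(w)=\prod_t\varphi(w_t-\mu_t),$$
where $\varphi$ is the standard Gaussian density in the appropriate dimension.

*The simulation.* A *hint* $h$ consists of:

- a set $W$ and an invertible upper triangular integer matrix $T$, within the size bounds of Lemma 2;
- a simple graph $F$ with at most $2nR^{-5}$ edges;
- $k$ lists, each of at most $3nR^{-5}$ integers from $[-n^2,n^2]$.

Since $k\le R$ and $\log n\le R$, there are $\exp(O(nR^{-3}))$ hints. The algorithm $\mathcal A'$ picks one uniformly at random.

In round $t$, it has invented $w_1,\dots,w_{t-1}$, so it knows the queries $x_1,\dots,x_t$ of $\mathcal A$. Because $T$ is triangular, these determine the matrix $Z_t$ formed by the first $t$ columns of $[x_1\cdots x_k]T$. To form its own query, $\mathcal A'$ multiplies column $t$ by $R^{20}$, sets the entries outside $W$ to zero, and rounds each entry to the nearest integer in $[-R^{25},R^{25}]$.

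Let $\tilde Z_t$ be $R^{-20}$ times the matrix of its first $t$ queries. Let $Z_t^{\rm out}$ be $Z_t$ with the rows in $W$ set to zero. Then $\mathcal A'$ can compute
$$Y_t=B\tilde Z_t+FZ_t^{\rm out},$$
which is its estimate of $BZ_t$.

The map $E\mapsto EZ_t$ from $\mathcal E$ to $\mathbb R^{n\times t}$ has kernel $\mathcal V_t^\perp$. Choose a singular value decomposition by a fixed rule:
$$EZ_t=\sum_l\sigma_l\langle E,E_l\rangle U_l.$$
Here $\sigma_l>0$, the $E_l$ are an orthonormal basis of $\mathcal V_t$, and the $U_l$ are orthonormal in the Frobenius inner product. If $\sigma_l\ge s/2$, set $c_l=\langle Y_t,U_l\rangle_F/\sigma_l$. Read the other coefficients $c_l$ in order from list $t$, using zero if the list runs out. Put $\hat\mu_t=P_t\sum_lc_lE_l$, and draw $w_t$ from the Gaussian on $\mathcal D_t$ with mean $\hat\mu_t$ and identity covariance.

After $k$ rounds, $\mathcal A'$ returns the output of $\mathcal A$. Given $h$, the invented transcript has density $f_h(w)=\prod_t\varphi(w_t-\hat\mu_t)$. Its overall density $f'$ is the average of the $f_h$.

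*Every transcript has a good hint.* Fix $B$ and $w$. The transcript determines $X=[x_1\cdots x_k]$. Take $W$ and $T$ from Lemma 2. Let $F$ consist of the edges of $B$ with an endpoint outside $W$. Let list $t$ contain the numbers $\langle B,E_l\rangle$ with $\sigma_l<s/2$, rounded to the nearest integers.

The $\sigma_l^2$ are the nonzero eigenvalues of the covariance of $GZ_t$, which is a principal submatrix of the covariance of $GZ$. By interlacing and Lemma 2(ii), the lists have the permitted length. So these choices form a hint $h$.

By Lemma 2(i), each rounding in a query moves an entry by at most $1/2$. Also $FZ_t^{\rm out}=BZ_t^{\rm out}$. Every entry of $Y_t-BZ_t$ is therefore at most $R^{-19}$ in magnitude, and $\|Y_t-BZ_t\|_F^2\le nR^{-37}$. Since $\langle B,E_l\rangle=\langle BZ_t,U_l\rangle_F/\sigma_l$,
$$\|\mu_t-\hat\mu_t\|^2\le\sum_l(\langle B,E_l\rangle-c_l)^2\le\frac4{s^2}\,nR^{-37}+\frac14\cdot3nR^{-5}\le nR^{-5}.$$
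Summing over $t$ gives $\sum_t\|\mu_t-\hat\mu_t\|^2\le nR^{-4}$.

*Comparison.* Call $w$ *typical* if $\sum_t\|w_t-\mu_t\|^2\le4nR$. Under $f$, the exponential of one quarter of this sum has mean at most $2^{nk/2}$. So $w$ fails to be typical with probability at most $2^{nk/2}e^{-nR}\le1/(2n)$. For a typical $w$ and its good hint $h$,
$$\log\frac{f(w)}{f_h(w)}=\sum_t\Big(\langle w_t-\mu_t,\mu_t-\hat\mu_t\rangle+\tfrac12\|\mu_t-\hat\mu_t\|^2\Big)\le2nR^{-3/2}+nR^{-4}.$$
Since $f'\ge f_h\exp(-O(nR^{-3}))$, every typical $w$ satisfies $f(w)\le e^{n/R}f'(w)$. Integrating over the transcripts with output in $\mathcal O$ completes the proof. ∎

### 2.2 Reducing Integer Products to Local Rules

A *$k$-round local rule* on $B$ runs as follows. In round $t$, each vertex $i$ independently draws an integer $x_t(i)$ and then receives $y_t(i)=(Bx_t)(i)$. The law of $x_t(i)$ depends only on $t$ and on the earlier values $x_1(i),y_1(i),\dots,y_{t-1}(i)$ at that vertex. After round $k$, each vertex draws a bit $x_{k+1}(i)$ in the same way. The output is the set of vertices that drew 1.

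A local rule can be run by giving each vertex an independent random seed. The bit at $i$ is then a function of the seeds within distance $k$ of $i$. The law of the output is invariant under the automorphisms of $B$. For a family $\mathcal O$ of vertex sets, let $\operatorname{loc}_k(\mathcal O)$ be the supremum, over $k$-round local rules, of the probability that the output lies in $\mathcal O$.

Write $B^\pi$ for $B$ relabelled by a uniformly random permutation $\pi$. When an algorithm runs on a relabelled graph, we translate its output back to the original labels.

**Lemma 3.** *Let $B$ have maximum degree at most $R$, and put $K=R^{55k}$. Suppose a $k$-product algorithm, whose queries have integer entries in $[-R^{25},R^{25}]$, runs on $B^\pi$ and outputs a vertex set $S$. Then*
$$\Pr[S\in\mathcal O]\le(n+1)^{(k+2)K}\operatorname{loc}_k(\mathcal O).$$

*Proof.* We may assume the algorithm is deterministic. Record a run in a table with one row per vertex, in the original labels. Its columns are $x_1,y_1,\dots,x_k,y_k,x_{k+1}$, where $y_t=Bx_t$ and $x_{k+1}$ is the indicator of $S$. There are at most $2(2R^{26}+1)^{2k}\le K$ possible rows.

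Fix such a table $\xi$. Group its rows by their entries up to $x_t$, and let $\kappa'_t$ be the product of the factorials of the group sizes. Define $\kappa_t$ in the same way using the entries up to $y_t$, and let $\kappa_0=n!$.

We count the permutations $\pi$ that produce $\xi$. The table seen by the algorithm must be a rearrangement of the rows of $\xi$. In that table, each column $x_t$ is determined by the earlier columns. Given the columns up to $x_t$, there are at most $\kappa'_t/\kappa_t$ ways to fill in $y_t$. Finally, $\kappa'_{k+1}$ permutations carry $\xi$ to any given rearrangement. Therefore
$$\Pr[\xi]\le\frac{\kappa'_{k+1}}{n!}\prod_{t=1}^k\frac{\kappa'_t}{\kappa_t}=\prod_{t=1}^{k+1}\frac{\kappa'_t}{\kappa_{t-1}}.$$

Each factor on the right is a product of inverse multinomial coefficients, one for each group formed before $x_t$. If $x_t$ splits a group of size $m$ into nonempty parts of sizes $m_1,\dots,m_r$, then [19, Theorem 11.1.3] gives
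$$\frac{m_1!\cdots m_r!}{m!}\le(m+1)^r\prod_j\Big(\frac{m_j}m\Big)^{m_j}.$$
Let $\rho(\xi)$ be the local rule that draws $x_t(i)$ with these frequencies $m_j/m$, and draws 0 after any history that does not occur in $\xi$. The product of the terms $(m_j/m)^{m_j}$ over all parts and rounds is exactly the probability that $\rho(\xi)$ produces $\xi$ on $B$. Each round has at most $K$ parts in total, so
$$\Pr[\xi]\le(n+1)^{(k+1)K}\Pr[\rho(\xi)\text{ produces }\xi].$$
The rule $\rho(\xi)$ depends only on how many times each possible row occurs, so at most $(n+1)^K$ rules arise. Sum over the tables with output in $\mathcal O$, grouped by their rule. ∎

**Theorem 3** (Locality). *Let $n\ge C$, $k\ge1$, $R\ge\log n$ and $R^{Ck}\le n$. Let $B$ be a simple graph on $n$ vertices of maximum degree at most $R$. Let $N$ be the $(1/R)$-perturbation (3), independent of $\pi$. If a $k$-product algorithm runs on $B^\pi+N$ and outputs a vertex set $S$, then for every family $\mathcal O$,*
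$$\Pr[S\in\mathcal O]\le e^{2n/R}\operatorname{loc}_k(\mathcal O)+\frac1n.$$

*Proof.* The hypotheses imply (2) and $k\le\log n\le R$. Apply Theorem 2 for each fixed $\pi$ and average, noting that $\mathcal A'$ does not depend on $\pi$. Then apply Lemma 3 to $\mathcal A'$. For $C\ge220$ we have $K\le n^{1/4}$, so $(k+2)K\log(n+1)\le n/R$. ∎

### 2.3 The Cost of Cheeger's Guarantee

A local rule treats two isomorphic clusters alike. If neighborhoods are small, it is exponentially unlikely to separate them by chance.

**Theorem 4.** *There are a constant $c>0$ and infinitely many $n$ for which the following holds. Let $0<\epsilon\le(\log n)^{-3}$ and $1\le k\le c\log n/\log(1/\epsilon)$. There is a random weighted graph on $n$ vertices, always having degrees in $[2,4]$ and $\phi_*\le\epsilon$, on which the output $S$ of every $k$-product algorithm satisfies*
$$\Pr[\phi(S)<c/\log n]\le2/n.$$

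*Proof.* There is a constant $h_0>0$ such that, for every large even $r$, some cubic graph on $r$ vertices has at least $h_0|U|$ edges leaving each set $U$ with $|U|\le r/2$ [21]. Replace each of its edges by a path of length $\ell=\lceil\log r\rceil$. Let $B$ consist of two disjoint copies of the result, on vertex sets $V_1$ and $V_2$. Then $n=2r+3r(\ell-1)$ and $\frac12\log n\le\ell\le\log n$.

Take $R=1/\epsilon$ and $A=B^\pi+N$. The degrees lie in $[2,4]$ and $\phi(V_1)\le\epsilon$. For small $c$, Theorem 3 applies and $k\le\ell$.

Let $\delta(S)=|S\cap V_1|-|S\cap V_2|$. Under a local rule, $\delta$ has mean zero by symmetry. A ball of radius $\ell$ lies in a union of five paths, so each seed affects at most $6\ell$ bits. By (1),
$$\operatorname{loc}_k\{|\delta|\ge n/4\}\le2\exp\left(-\frac n{288\ell^2}\right).$$
Since $R\ge(\log n)^3$, Theorem 3 gives $\Pr[\,|\delta(S)|\ge n/4\,]\le2/n$ for large $n$.

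It remains to show that $|\delta(S)|<n/4$ forces $\phi(S)=\Omega(1/\ell)$. First let $U\subseteq V_i$ be left by $e$ edges of $B$. Replacing $U$ by its complement in $V_i$ if necessary, suppose that it contains $u\le r/2$ vertices of degree three. Then $e\ge h_0u$. Each path that meets $U$ has an endpoint in $U$ or contains a cut edge, so $|U|\le(\ell+1)(3u+e)$. Hence, for every $U\subseteq V_i$,
$$e=\Omega\big(\min(|U|,|V_i\setminus U|)/\ell\big).$$
Now suppose $|\delta(S)|<n/4$ and, by symmetry, $|S|\le n/2$. Then $S$ contains at most three quarters of each $V_i$. So $\Omega(|S|/\ell)$ edges of $B$ leave $S$, while $\operatorname{Vol}(S)\le4|S|$. Decreasing $c$ if necessary completes the proof. ∎

For $\epsilon=(\log n)^{-3}$, Theorem 1 promises a cut of conductance at most $2(\log n)^{-3/2}$. Finding one therefore takes $\Omega(\log n/\log\log n)$ products. For $\alpha\ge\log n$, the choice $\epsilon=\alpha^{-3}$ shows that finding a cut with $\phi(S)\le\alpha\phi_*$ takes $\Omega(\log n/\log\alpha)$ products.

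The upper bounds in this paper rest on a simple converse to Theorem 2.

**Lemma 4.** *Let $A$ be any $\epsilon$-perturbation of $B$, with $0<\epsilon<1$. If $x$ has entries in $\{0,\dots,M-1\}$, then $Bx$ can be computed from $\lceil\log M/\log(1/\epsilon)\rceil$ products with $A$. If $x$ has entries in $\{0,1\}$, one product suffices.*

*Proof.* Let $\beta=\lceil1/\epsilon\rceil\ge2$. If $x$ has entries in $\{0,\dots,\beta-1\}$, then the entries of $(A-B)x$ lie in $[0,1)$, so $Bx=\lfloor Ax\rfloor$. In general, expand $x$ in base $\beta$. ∎

**Remark 1.** The number of products in Theorem 4 is tight for these graphs. Apply Lemma 4 to the three vectors with entries $j$, $j^2$ and $j^3$. This gives three power sums of the labels of the at most three neighbors of each vertex, and these determine $B$. So $O(1+\log n/\log(1/\epsilon))$ products find the cut $V_1$. On this family, finding one sparse cut costs as much as learning every edge of $B$, up to a constant factor.

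## 3 The Ring of Cliques

This section applies the reductions to the model problem. Theorem 5 limits the quality of a balanced cut, Theorem 6 limits recovery of the cliques, and Theorem 7 gives matching algorithms.

### 3.1 Definition

Let $b,q\ge3$ and $n=bq$. The graph $\mathcal R_{b,q}$ has $q$ disjoint cliques of size $b$. One vertex of each clique is its *corner*, the others are *internal*, and the corners are joined in a cycle. The algorithm knows $b$, $q$ and $\epsilon\in(0,1)$, and it has product access to an $\epsilon$-perturbation of a relabelled copy of $\mathcal R_{b,q}$. Let $e(S)$ be the number of edges of $\mathcal R_{b,q}$ that leave $S$.

**Remark 2.** The perturbation preserves the spectral gap used in [1]. Its norm is at most $\epsilon$, and it changes each degree by a factor $1+O(\epsilon/b)$. So it moves each eigenvalue of $\hat A$ by $O(\epsilon/b)$. There are still $q$ eigenvalues within $O(1/b)$ of 1, and the others have magnitude $O(1/b)$.

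Both lower bounds use the same random instance. Let $c>0$ be a sufficiently small absolute constant, and assume
$$1\le k\le\frac{c\log q}{\log(b\epsilon^{-1}\log q)}.\tag{4}$$
Set $R=(b\epsilon^{-1}\log q)^5$. Condition (4) implies that $k\le c\log q$, that $q\ge e^{1/c}$ is large, and that $R^k\le q^{5c}$. Also $R\ge\max(b+1,\log n,1/\epsilon)$. Theorems 2 and 3 therefore apply to $B=\mathcal R_{b,q}$. We call $B^\pi+N$ the *hard ring*. It is always an $\epsilon$-perturbation of $B^\pi$.

### 3.2 Balanced Cuts

**Theorem 5.** *Assume (4). On the hard ring, a $k$-product algorithm outputs a balanced set $S$ with $e(S)<q/(20k)$ with probability at most $1/q$.*

*Proof.* Let $\mathcal O$ be the family of such sets. Let $\chi_j$ indicate whether corner $j$ is in $S$, with indices modulo $q$, and put
$$U=\sum_j\chi_j,\qquad Y=\sum_j|\chi_j-\chi_{j+1}|.$$
A set in $\mathcal O$ splits fewer than $q/20$ cliques, so $U$ is within $q/20$ of $|S|/b$. Every set in $\mathcal O$ thus satisfies
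$$\frac{17q}{60}\le U\le\frac{43q}{60},\qquad Y<\frac q{20k}.$$

Fix a $k$-round local rule. By rotational symmetry, $p=\mathbb E\chi_j$ does not depend on $j$. If $p\notin[1/4,3/4]$, an output in $\mathcal O$ has $|U-\mathbb EU|\ge q/30$.

Suppose instead that $p\in[1/4,3/4]$. Since $q\ge4k+2$, corners $j$ and $j+2k+1$ have disjoint balls of radius $k$. Their bits are independent and differ with probability $2p(1-p)\ge3/8$. By the triangle inequality,
$$\mathbb EY\ge\frac{3q}{8(2k+1)}\ge\frac q{8k}.$$
An output in $\mathcal O$ then has $|Y-\mathbb EY|\ge q/(30k)$.

Treat the seeds of each clique as one variable. Changing it affects at most $2k+1$ consecutive bits $\chi_j$, so it changes $U$ and $Y$ by at most $4k$. In both cases (1) gives
$$\operatorname{loc}_k(\mathcal O)\le2\exp\left(-\frac q{7200k^4}\right)\le2\exp\left(-\frac q{\log^4q}\right).$$
Since $2n/R\le2q/\log^5q$, Theorem 3 bounds the success probability by $2\exp(-q/(2\log^4q))+1/n\le1/q$. ∎

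### 3.3 Recovering the Cliques

**Theorem 6.** *Assume (4). Suppose a $k$-product algorithm runs on the hard ring and outputs a partition of the vertices into $q$ parts of size $b$. The probability that at least half of the parts are cliques of the ring is at most $1/q$.*

*Proof.* Fix a partition and $r=\lceil q/2\rceil$ of its parts. We have $n!/(n-rb)!\ge(n/e)^{rb}$ and $r(b-1)\ge n/3$. The probability over $\pi$ that all $r$ parts are cliques is therefore at most
$$\frac{q^r(b!)^r(n-rb)!}{n!}\le q^r\Big(\frac eq\Big)^{rb}\le e^nq^{-n/3}.$$
There are at most $2^q$ choices of the $r$ parts.

Let $\mathcal A'$ be the algorithm from Theorem 2, and fix its random seed. Its answers are integer vectors with entries in $[-R^{26},R^{26}]$. So it has at most $R^{27nk}\le q^{n/6}$ possible outputs. A union bound over these outputs, followed by Theorem 2, bounds the success probability by
$$e^{n/R}\,q^{n/6}\,2^q\,e^nq^{-n/3}+\frac1n\le\big(e^3q^{-1/6}\big)^n+\frac1n\le\frac1q.$$
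∎

### 3.4 Matching Algorithms

**Theorem 7.** *The following hold for every $\epsilon$-perturbation of every relabelling of $\mathcal R_{b,q}$, with $0<\epsilon<1$.*

*(i) For $2\le k\le q/2$, there is a $k$-product algorithm that, with probability at least $1-37k/q$, outputs a balanced set $S$ that splits no clique and has $e(S)\le8q/k$.*

*(ii) A deterministic algorithm recovers every edge of the ring of cliques with at most $3+3\log q/\log(1/\epsilon)$ products.*

*Proof.* We use Lemma 4 to compute products with the unperturbed matrix $B$. The first product is $B\mathbf 1$, which identifies the corners by their degree.

For (i), mark each corner independently with probability $p$, where $(1-p)^{2k-3}=1/2$. Note that $p\le1/(k-1)$. Repeat the following $k-2$ times: multiply by the indicator of the marked corners, and mark every corner that receives a positive value. Use the last product to find the internal vertices adjacent to marked corners. Let $S$ be the union of the cliques with marked corners.

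A clique lies in $S$ exactly when one of the $2k-3$ nearest corners was marked initially, which has probability $1/2$. These events are independent for cliques more than $2k-4$ apart. The number of cliques in $S$ thus has mean $q/2$ and variance at most $qk$. By Chebyshev's inequality, $S$ is balanced except with probability $36k/q$.

The number of initial marks has mean and variance at most $q/(k-1)$. It exceeds $2q/(k-1)$ with probability at most $k/q$. Each maximal arc of $S$ contains an initial mark, so outside this event $e(S)\le4q/(k-1)\le8q/k$.

For (ii), number the corners $0,\dots,q-1$ arbitrarily. Let $x$ hold these numbers at the corners and zero elsewhere, and let $x'$ be its entrywise square. At an internal vertex, $Bx$ is the number of its corner. At a corner, $Bx$ and $Bx'$ are the sum and the sum of squares of the numbers of the two adjacent corners, which determine that pair. Lemma 4 with $M=q$ and $M=q^2$ gives the count. ∎

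**Corollary 1.** *Fix $a>0$, and let $b\ge\max(3,\log q)$ and $\epsilon=b^{-a}$. Consider algorithms that succeed with probability at least $2/3$ on every instance of the model problem. There is a constant $c_a>0$ such that for $2\le k\le c_a\log_bq$, the smallest bound on $e(S)$ that $k$ products can guarantee for a balanced set lies between $q/(20k)$ and $8q/k$. Finding a balanced set with $e(S)=2$ takes $\Theta_a(1+\log_bq)$ products, and so does recovering all of the cliques.*

*Proof.* Here $\log(b\epsilon^{-1}\log q)\le(2+a)\log b$, so (4) holds for $1\le k\le c_a\log_bq$ with $c_a=c/(2+a)$. In this range $q/(20k)>2$ and $37k/q<1/3$. Apply Theorems 5, 6 and 7. If the range is empty, the lower bound says only that one product is needed, which is clear. ∎

**Remark 3.** In the perturbed graph, a balanced set has conductance $\Omega(e(S)/(b^2q))$ and $O(e(S)/(b^2q)+\epsilon/b)$. So in Corollary 1 with $a\ge2$, the best conductance that $2\le k\le c_a\log_bq$ products can guarantee for a balanced cut is $\Theta(1/(b^2k))$. After $O(1+\log_bq)$ products it is $O(1/(b^2q)+\epsilon/b)$. For comparison, the bound in [1] for an arbitrary blend on the exact ring is $O(1/b^2)$.

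## 4 Conclusions

Fairbanks, Sanders and Bader gave up a factor $q$ in conductance in exchange for a small number of iterations. For balanced cuts of the perturbed ring of cliques, we have shown that most of this loss is unavoidable. When $b\ge\log q$ and $\epsilon$ is a fixed negative power of $b$, $k$ products recover only a factor of order $k$ until $k$ reaches order $\log_bq$. This holds for every way of choosing and using the products. The same argument shows that meeting Cheeger's guarantee on general weighted graphs takes $\Omega(\log n/\log\log n)$ products.

Two questions remain. For constant $b$ and $\epsilon$, our bounds for recovering the ring are $\Omega(\log q/\log\log q)$ and $O(\log q)$, and we do not know which is correct. Also, the factor $e^{2n/R}$ in Theorem 3 restricts it to outcomes that local rules reach with exponentially small probability. It therefore bounds the cost of finding a sparse cut and leaves open the cost of deciding whether one exists.
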